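# MINIMAX THEORY FOR THE SEMIPARAMETRIC ACCELERATED FAILURE TIME MODEL WITH SMALL SUBCOHORTS

Claude

*Autonomous unpublished manuscript*

We determine how accurately the accelerated failure time model can be fitted when covariates are measured on the failures in a cohort of size $n$ and on only $m$ censored subjects. Censoring may depend on the missing covariates. The usual rank estimators have variance of order $1/m$, and we show that this order is often not optimal. For a class of log-concave errors containing the normal, logistic and extreme value laws, we find the minimax rate over all designs with budget $m$. We also find it for the ordinary case-cohort design, up to a logarithmic factor in boundary cases. The rate is an explicit function of the curvature of the log error density and the amount of early censoring, and it can be polynomial in $n$ with no subcohort at all. It is attained by rank statistics whose weights change sign, and the optimal design favors the earliest dropouts. We also explain the observation of Nan, Kalbfleisch and Yu that Gehan weights overtake logrank weights in small subcohorts.

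**1. Introduction.** A case-cohort study [13] measures expensive covariates on the subjects who fail and on a small sample of the rest. How small this sample may be, and how it should be chosen and used, depend on the regression model. Write $T$ and $C$ for the logarithms of the failure and censoring times, and put $Y=\min(T,C)$ and $\Delta=1(T\le C)$. We consider independent and identically distributed subjects with

$$T_i=\theta_0'Z_i+e_i,\qquad i=1,\ldots,n. \tag{1.1}$$

The error $e_i$ has unknown density $f$ and is independent of $(Z_i,C_i)$. The dependence of $C_i$ on $Z_i$ is unknown. Every subject provides $(Y_i,\Delta_i)$. The covariate is measured for all cases ($\Delta_i=1$) and for at most $m$ controls ($\Delta_i=0$) on average.

Rank estimation for complete cohorts was studied in [5, 16], and extended to case-cohort data in [3, 9, 12]. Nan, Kalbfleisch and Yu [11] gave a general theory that allows outcome-dependent and estimated weights. These works keep the selection probabilities away from zero, as do the information calculations of [10] for the Cox model. The resulting variances grow like $1/m$ as the subcohort shrinks. Yet the most surprising finding of [11] concerns small subcohorts. There Gehan weights were much more efficient than logrank weights, even under extreme value errors, for which logrank weights are optimal with complete data. The authors left this unexplained.

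In this article, we treat the whole range $0\le m\le n$. Let $\kappa=-(\log f)''$, and let $\Gamma(t)$ bound the conditional probability of censoring before $t$. Our main result is that the minimax rate over all estimators and all ways of choosing the controls is

$$r_{\rm opt}=\min\left[\frac1{\sqrt{1+m}},\ \inf_{t\le0}\frac1{\kappa(t)}\left\{\frac1{\sqrt{nf(t)}}+\frac{\Gamma(t)}{\sqrt{1+m}}\right\}\right]. \tag{1.2}$$

When controls are sampled completely at random, the corresponding rate is

$$r_{\rm cc}=\min\left[\frac1{\sqrt{1+m}},\ \inf_{t\le0}\frac1{\kappa(t)}\left\{\frac1{\sqrt{nf(t)}}+\frac{\Gamma(t)}{\sqrt{1+m\Gamma(t)}}\right\}\right], \tag{1.3}$$

up to a factor that is bounded outside boundary cases and is at most of order $\sqrt{\log(2+m)}$. For errors with a Gaussian tail, our upper bounds need $m\ge(\log n)^2$ unless $\Gamma=0$. The lower bounds hold even when $f$ is known.

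The formulas reflect a simple mechanism. Cases in two early time windows can be compared with each other. The covariate mean of the cohort, which the subcohort estimates with error $m^{-1/2}$, cancels from the comparison. Controls are then needed only to account for the few subjects censored before the windows end.

Several ingredients have precedents. If censoring is known not to occur before a fixed time, the early cases form a truncated sample, and truncated regression [2] applies. Identification from an extreme part of the data appears in [1] and, for short durations, in [14]. Taking a maximum of standardized local statistics is a multiscale device, as in [4]. Optimal selection of controls for the Cox model was studied in [7, 15] through the constant in an asymptotic variance. We know of no earlier minimax theory for (1.1) as a function of both $n$ and $m$.

Section 2 introduces the estimating functions. Section 3 states the lower bounds, the upper bounds and their consequences for standard models. Section 4 compares Gehan and logrank weights. Section 5 discusses what remains open, and Section 6 contains the proofs.

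**2. Signed rank estimating functions.** Throughout, $Z\in[-1,1]^d$ and $\theta_0\in\Theta=\{\theta:|\theta|_1\le b\}$ for a known $b>0$. Put $\varepsilon_i(\theta)=Y_i-\theta'Z_i$, and let $R_i$ indicate that $Z_i$ is measured. In a *Bernoulli design*, controls are selected independently given the cohort, with probabilities $\pi_i$ that may depend on all the pairs $(Y_l,\Delta_l)$. The *simple design* has $\pi_i=m/n$.

Fix a number $x\ge1$, which will govern the error probability. For $j\in\mathbb Z\cup\{\infty\}$, define

$$\mathcal C_j=\{i:\Delta_i=0,\ Y_i\le j+b\},\qquad n_j=|\mathcal C_j|,\qquad m_j=n_j\min_{i\in\mathcal C_j}\pi_i,$$

with $m_j=0$ if $\mathcal C_j$ is empty. Every control with $\varepsilon_i(\theta)\le j$ belongs to $\mathcal C_j$. Set

$$W_{ij}=\Delta_i+1(i\in\mathcal C_j,\ m_j\ge x)\frac{R_i}{\pi_i},\qquad u_j=\frac{n_j}{n}\min\{1,(x/m_j)^{1/2}\}.$$

Thus early controls receive inverse probability weights if enough of them are sampled, and weight zero otherwise. The observable number $u_j$ measures the resulting error.

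Our first statistic is the weighted Gehan function

$$\Psi_n(\theta)=n^{-2}\sum_{i,l}\Delta_iW_{l\infty}(Z_i-Z_l)1\{\varepsilon_l(\theta)\ge\varepsilon_i(\theta)\}.$$

The second compares two windows. Let $I_k=(k-1,k]$, and let $N_k(\theta)$ be the number of cases with residual in $I_k$. For each case define

$$\tilde Z_{ij}(\theta)=Z_i-n^{-1}\sum_lW_{lj}(Z_i-Z_l)1\{\varepsilon_l(\theta)<\varepsilon_i(\theta)\},$$

and put

$$U_j(\theta)=\sum_i\Delta_i\left[\frac{1\{\varepsilon_i(\theta)\in I_{j-2}\}}{N_{j-2}(\theta)}-\frac{1\{\varepsilon_i(\theta)\in I_j\}}{N_j(\theta)}\right]\tilde Z_{ij}(\theta). \tag{2.1}$$

With all subject weights equal to one, (2.1) is a Gehan statistic in which the cases carry the bracketed scores. Because these scores sum to zero, the statistic involves no subject who remains at risk after $j$.

For a finite set $\mathcal J\subset\mathbb Z$, define

$$v_j(\theta)=\sqrt{\frac{x}{N_{j-2}(\theta)}}+\sqrt{\frac{x}{N_j(\theta)}}+u_j,\qquad Q(\theta)=\max\left\{\frac{|\Psi_n(\theta)|}{\sqrt{x/n}+u_\infty},\ \max_{j\in\mathcal J}\frac{|U_j(\theta)|}{v_j(\theta)}\right\}.$$

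A term with an empty window is omitted. The function $Q$ takes finitely many values, and we let $\hat\theta_n$ be a measurable minimizer of it over $\Theta$.

**3. Minimax properties.** Write $\ell=f'/f$, so that $\kappa=-\ell'$.

CONDITION (A). The density $f$ is positive and three times continuously differentiable, and $\kappa>0$. On some half-line $(-\infty,t]$, the ratio $\kappa'/\kappa$ is nonnegative and bounded. Either $\ell(-\infty)<\infty$ (a *polynomial tail*, on the original time scale) or $\kappa(-\infty)>0$ (a *Gaussian tail*).

CONDITION (B). For constants $a>0$, $0<\gamma\le1/2$ and $0\le\omega\le1/2$, the eigenvalues of $\operatorname{Cov}(Z)$ are at least $\gamma$, and

$$\Pr(C<y\mid Z)\le\Gamma(y):=\omega e^{ay},\qquad y\le0.$$

Condition (A) covers Weibull, gamma, log-logistic and lognormal failure times. Condition (B) restricts only early censoring. A bounded dropout rate gives $a=1$, and a minimum follow-up period gives $\omega=0$, in a suitable unit of time. No smoothness of the censoring or covariate distribution is assumed.

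Let $\mathcal P$ be the class of laws in (1.1) that have a given error density $f$ and satisfy Condition (B). The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $(f,a,b,\gamma,d)$, but not on $(n,m,\omega,x)$. We take $n\ge3$ and write

$$\nu(t)=\{nf(t)\}^{-1/2},\qquad s_{\rm opt}(t)=\frac{\Gamma(t)}{\sqrt{1+m}},\qquad s_{\rm cc}(t)=\frac{\Gamma(t)}{\sqrt{1+m\Gamma(t)}}.$$

3.1. *Lower bounds.* A general design may choose controls sequentially and at random, using everything observed so far. It has *budget* $m$ if the expected number chosen is at most $m$ under every law in $\mathcal P$.

THEOREM 3.1. *Under Condition* (A), *the following hold for every estimator $\tilde\theta$.*

(i) *For every design with budget $m$,*
$$\sup_{\mathcal P}\Pr(|\tilde\theta-\theta_0|\ge c\,r_{\rm opt})\ge1/4.$$

(ii) *For the simple design, the same inequality holds with $r_{\rm cc}/\sqrt L$ in place of $r_{\rm opt}$, where*
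$$L=1+\int_{\{t\le0:\ m\Gamma(t)>1\}}\left\{\frac{r_{\rm cc}\,\kappa(t)}{\nu(t)+s_{\rm cc}(t)}\right\}^2dt\le1+a^{-1}\log(1+m).$$

3.2. *Attaining the bounds.* The first result gives a confidence region, and needs neither Condition (A) nor Condition (B).

THEOREM 3.2. *There is a constant $K_d$, depending only on $d$, such that for every error density, every law of $(Z,C)$ and every Bernoulli design,*
$$\Pr\{Q(\theta_0)>K_d\}\le K_d(1+|\mathcal J|)e^{-x}.$$

The next result shows that the region $\{\theta:Q(\theta)\le K_d\}$ is small.

THEOREM 3.3. *Assume Conditions* (A) *and* (B). *If $f$ has a Gaussian tail, assume also that $\omega=0$ or $m\ge(\log n)^2$. For each design below there is an integer $j$, determined by $(n,m,\mathcal P)$ and satisfying $|j|\le K\log n$, with the following property. If $j\in\mathcal J$ and $1\le x\le\log n$, then under every law in $\mathcal P$, with probability at least $1-Ke^{-x}$,*
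$$\sup\{|\theta-\theta_0|:\theta\in\Theta,\ Q(\theta)\le K_d\}\le K\sqrt x\,r.$$
*The designs, each of budget $m$, and their rates are:*

(i) *the simple design, with $r=r_{\rm cc}$;*

(ii) *the Bernoulli design $\pi_i=\min\{1,\ m/(2n)+m1(i\in\mathcal C_j)/(2n_j)\}$, with $r=r_{\rm opt}$;*

(iii) *the Bernoulli design that selects the control with the $k$th smallest $Y$ with probability*
$$\min\left\{1,\ \frac m{2n}+\frac m{2k(1+\log n)}\right\},$$
*with $r=\sqrt{\log n}\ r_{\rm opt}$.*

Since $Q(\hat\theta_n)\le Q(\theta_0)$, Theorems 3.2 and 3.3 together bound the error of $\hat\theta_n$. Taking $\mathcal J=\{j\}$ and $x$ a large constant gives $\hat\theta_n-\theta_0=O_p(r)$, uniformly over $\mathcal P$. With Theorem 3.1, this proves the claims made for (1.2) and (1.3).

The procedure also adapts. Take $\mathcal J=\{j:|j|\le(\log n)^2\}$ and $x=3\log\log n$. The estimator then uses no knowledge of $f$, $a$ or $\omega$, and has error $O_p(r\sqrt{\log\log n})$. Designs (i) and (iii) need no such knowledge either.

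3.3. *Standard models.* Put $\bar m=1+m$ and $l=\log\{(1+n)/\bar m\}$. In parts (ii) and (iii) below, $\omega>0$ is fixed and the implied constants may depend on it.

COROLLARY 3.4. *Assume Condition* (A).

(i) *If $\omega=0$, then $r_{\rm cc}\asymp r_{\rm opt}\asymp n^{-1/2}$ for every $m\ge0$.*

(ii) *If $f(t)\asymp e^{\alpha t}$ and $\kappa(t)\asymp e^{\beta t}$ on $t\le0$, with $\alpha,\beta>0$, then*
$$r_{\rm opt}\asymp\bar m^{-1/2}\Big(\frac{\bar m}n\Big)^{\frac{(a-\beta)_+}{2a+\alpha}},\qquad r_{\rm cc}\asymp\min\left\{n^{-\frac{(a-\beta)_+}{2a+\alpha}},\ \bar m^{-1/2}\Big(\frac{\bar m}n\Big)^{\frac{(a/2-\beta)_+}{a+\alpha}}\right\}.$$

(iii) *If the error is standard normal, then*
$$r_{\rm opt}\asymp\bar m^{-1/2}e^{-a\sqrt{2l}},\qquad r_{\rm cc}\asymp\min\big\{e^{-a\sqrt{2\log n}},\ \bar m^{-1/2}e^{-a\sqrt{l/2}}\big\}.$$

*In all these cases $L$ is bounded, except possibly in* (ii) *when $a=2\beta$.*

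Weibull and log-logistic times with shape $\alpha$ have $\beta=\alpha$. Suppose that the dropout rate is bounded, so that $a=1$. For $\alpha\ge1$, no design and no estimator improves on $m^{-1/2}$. For $\alpha<1$, the cases alone give the rate $n^{-(1-\alpha)/(2+\alpha)}$, although censoring depends on covariates that are never seen for any censored subject.

For lognormal times and $(\log n)^2\le m=o(n)$, the rate $m^{-1/2}$ is never optimal. The gain exceeds every power of $\log(n/m)$.

Finally, censoring that is uniform on a bounded interval of the transformed scale, as in the numerical work of [11], falls under part (i) after a shift of origin. In that setting the efficiency of the usual estimators tends to zero with the subcohort fraction, while the root-$n$ rate remains attainable.

**4. Efficiency comparison of Gehan and logrank weights.** We now return to the estimators of [11], with scalar $Z$, time weight $\rho\ge0$ and constant selection probability $\pi$. Here $R$ denotes subcohort membership. The *predictable* subject weight is $R/\pi$ and the *nonpredictable* one is $\Delta+(1-\Delta)R/\pi$. Conditions (A) and (B) are not assumed.

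Let $\lambda$ and $\Lambda$ be the error hazard and cumulative hazard, with $\lambda$ positive and continuously differentiable. Put $\phi=\lambda'/\lambda$, $\varepsilon_0=Y-\theta_0Z$ and

$$\eta(t)=E(Z\mid\varepsilon_0\ge t),\qquad\sigma(t)=E[1(\varepsilon_0\ge t)\{Z-\eta(t)\}^2],$$

$$H(t,z)=\int_{-\infty}^t\rho(t')\{z-\eta(t')\}\,d\Lambda(t').$$

Representation (3.3) of [11], with the slope written as in [16], gives the asymptotic variance

$$V(\rho,\pi)=\frac{V_1(\rho)+\frac{1-\pi}{\pi}V_2(\rho)}{(\int\rho\phi\sigma\,d\Lambda)^2},\qquad V_1(\rho)=\int\rho^2\sigma\,d\Lambda. \tag{4.1}$$

Here $V_2=EH(\varepsilon_0,Z)^2$ for predictable weights, and $V_2=E\{(1-\Delta)H(\varepsilon_0,Z)^2\}$ for nonpredictable weights. We assume that $\int|\phi|\sigma\,d\Lambda<\infty$, and that the slopes and $V_2$ are nonzero. Let $\mu$ be the probability measure proportional to $\sigma\,d\Lambda$. The efficiency of $\rho$ relative to the logrank weight is $\mathcal E(\pi)=V(1,\pi)/V(\rho,\pi)$.

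THEOREM 4.1. *Let $\rho\ge0$ be bounded, nonincreasing and not $\mu$-almost everywhere constant. The Gehan weight $\Pr(\varepsilon_0\ge t)$ is an example.*

(i) *For predictable weights, $\mathcal E(\pi)$ increases strictly as $\pi$ decreases.*

(ii) *For predictable weights and a nondecreasing, log-concave $\lambda$, we have $\mathcal E(0+)>1$. This holds for every $\theta_0$ and every law of $(Z,C)$.*

(iii) *Both conclusions hold for nonpredictable weights if $\theta_0=0$, $Z$ is independent of $C$, and $\Pr(\Delta=0\mid Y\ge t)$ is positive and nondecreasing.*

(iv) *If $\varepsilon_0\le\tau$ almost surely, then $\mathcal E(0+)$ for nonpredictable weights is at least $1-\Lambda(\tau)$ times its value for predictable weights.*

All three error laws in [11] have increasing, log-concave hazards. The hazard is $e^t$ for the extreme value law and the distribution function for the logistic law. For the normal law, $(\log\lambda)''(t)=-\operatorname{Var}(e\mid e>t)$. So with predictable weights the two efficiency curves cross at most once, and Gehan weights always win in small subcohorts.

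For an explicit nonpredictable example, take extreme value errors, $\theta_0=0$, and censoring independent of $Z$ with hazard proportional to $\lambda$. Let $p=\Pr(\Delta=1)$ and $k=p(1-p)(1-\pi)/\pi$. For the Gehan weight, (4.1) gives

$$\mathcal E(\pi)=\frac{3(1+2k)}{4(1+k)}.$$

This rises from $3/4$ to $3/2$. With 80% censoring, it exceeds one when $\pi<8/33$.

Some restriction is needed in (iii). If instead $C$ is uniform on $[-M,M]$, then $\mathcal E(0+)$ tends to $1/\{4\log(4/3)\}<1$ as $M\to\infty$.

**5. Discussion.** Sections 3 and 4 point the same way. As the subcohort shrinks, weight should move toward early failures. Gehan weights do this enough to improve the constant, and signed weights can improve the rate.

Several gaps remain. For the simple design, the bounds differ by $\sqrt L$ in boundary cases. For Gaussian tails with $\omega>0$, the upper bound is not proved when $m<(\log n)^2$. We have not shown that the logarithmic costs of adaptation are necessary. Our constants are not sharp, and $Q$ is not convex. Limit distributions and fast algorithms at the new rates are natural next problems.

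**6. Proofs.** Under Condition (A), fix $t_0\le-1$ such that $\ell(t_0)>0$ and $0\le\kappa'\le K\kappa$ on $(-\infty,t_0]$. We use the following facts without further comment.

- For $t'\le t\le t_0$, we have $f(t')\le f(t)e^{-\ell(t_0)(t-t')}$.
- On $(-\infty,1]$, $\kappa$ is bounded, and it varies by at most a constant factor over intervals of bounded length.
- Each of $s=s_{\rm cc}$ and $s=s_{\rm opt}$ is nondecreasing, with $s(t+1)\le e^as(t)$. On $t\le0$, $\Gamma/\sqrt{1+m}\le s\le\Gamma$.
- With $\bar F$ the error survival function, $f(t)=-\int_t^\infty\ell f>-\ell(t)\bar F(t)$. Hence $\lambda'=\lambda(\ell+\lambda)>0$.

6.1. *Proof of Theorem 3.1.* In part (i), let $(r,s)=(r_{\rm opt},s_{\rm opt})$ and $\delta=c_0r$. In part (ii), let $(r,s)=(r_{\rm cc},s_{\rm cc})$ and $\delta=c_0r/\sqrt L$. The constant $c_0$ will be small, and in particular $\delta\le\min(1,b)$. By definition,

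$$r\le(1+m)^{-1/2},\qquad r\kappa\le\nu+s\quad\text{on }(-\infty,0]. \tag{6.1}$$

So the integrand in $L$ is at most one, and the stated bound on $L$ follows.

*Choice of a cutoff.* If $s(t_0)\le\nu(t_0)$, then $r\le Kn^{-1/2}$, and we set $t_*=0$. Otherwise there is $t^\circ<t_0$ with $\nu(t^\circ)=s(t^\circ)$, and we set $t_*=t^\circ-1$. In this second case $\nu\le s$ on $[t^\circ,t_0]$. Using (6.1) there, and comparability over the two adjoining bounded intervals, we get

$$r\kappa(t^\circ)\le2\nu(t^\circ),\qquad r\kappa\le Ks\quad\text{on }[t_*,0]. \tag{6.2}$$

*Two laws.* Define

$$\psi(y)=\tfrac12\log\frac{f(y+\delta)}{f(y-\delta)},\qquad g(y)=\frac a2\Gamma(y).$$

For $y\le0$ we have $|\psi'(y)|\le K\delta\kappa(y)$ and $|\psi(y)|\le K\delta(1+|y|)$. By (6.2), on $(t_*,0)$,

$$|\psi'|\le Kc_0s\le g/2. \tag{6.3}$$

It follows that $|\psi(t_*)|\le Kc_0$.

Under $P_+$, let $\theta_0=(\delta,0,\ldots,0)'$. Let the first covariate take the values $z=\pm1$ with probabilities proportional to $e^{z\psi(t_*)}$. The other covariates are independent random signs and play no role. Given $z$, there is no censoring before $t_*$, the censoring hazard on $(t_*,0)$ is $g-z\psi'$, and all remaining subjects are censored at $0$.

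By (6.3), this hazard lies between $g/2$ and $3g/2$. Hence $\Pr(C<y\mid Z)\le\frac34\Gamma(y)$ for $y\le0$. The first covariate has variance at least $1/2$ when $c_0$ is small. Thus $P_+\in\mathcal P$.

Let $P_-\in\mathcal P$ be obtained by reversing the signs of the first covariate and of $\theta_0$. The pair $(Y,\Delta)$ has the same law under $P_+$ and $P_-$. Let $\chi_i$ be the log odds of $z=1$ given $(Y_i,\Delta_i)$ under $P_+$. Under $P_-$ these log odds are $-\chi_i$. The Kullback–Leibler divergence between the two conditional laws is $\chi_i\tanh(\chi_i/2)\le\chi_i^2/2$. By the chain rule, which also covers sequential designs, the divergence between the laws of the observed data satisfies

$$\mathrm{KL}\le\tfrac12E_+\sum_iR_i\chi_i^2. \tag{6.4}$$

If $t_*=0$, then $|\chi_i|\le K\delta(1+|Y_i|)$ for every subject, so $\mathrm{KL}\le Kn\delta^2\le Kc_0^2$. Suppose from now on that $t_*=t^\circ-1$.

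*Contribution of the cases.* For $t_*\le y\le0$, the probability of having first covariate $z$ and $C\ge y$ is

$$\frac{\exp\{z\psi(y)-\int_{t_*}^yg\}}{2\cosh\psi(t_*)}. \tag{6.5}$$

Multiplying by $f(y-\delta z)$ gives the same value for both signs of $z$. Thus $\chi=0$ for cases with $Y\ge t_*$.

For a case at $y<t_*$,
$$|\chi|=2|\psi(t_*)-\psi(y)|\le2\delta\kappa(t^\circ)(t_*-y).$$
The subdensity of such cases is at most $f(y+1)\le f(t^\circ)e^{-\ell(t_0)(t_*-y)}$. By (6.2), the cases contribute at most $Knf(t^\circ)\delta^2\kappa(t^\circ)^2\le Kc_0^2$ to (6.4).

*Contribution of the controls.* A control at $0$ has $|\chi|\le K\delta$. On $(t_*,0)$, the joint subdensity of $(y,z)$ is (6.5) multiplied by $\bar F(y-\delta z)\{g(y)-z\psi'(y)\}$. It is at most $K\Gamma(y)$, and

$$|\chi|\le K\{\delta+|\psi(y)|+\delta\kappa(y)/\Gamma(y)\}. \tag{6.6}$$

In part (i), integrating (6.3) gives $|\psi|\le Kc_0/\sqrt{1+m}$ on $[t_*,0]$. By (6.1) and (6.2), the other terms in (6.6) obey the same bound. Any design with budget $m$ therefore contributes at most $Kc_0^2$.

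In part (ii), the contribution is at most

$$Km\delta^2+Km\delta^2\int_{t_*}^0\frac{\kappa^2}{\Gamma}\,dy.$$

The first term is at most $Kc_0^2$. We split the second according to the size of $m\Gamma$.

Where $m\Gamma\le1$, we use $\delta\kappa\le Kc_0\Gamma$ and $\int_{\{m\Gamma\le1\}}m\Gamma\le1/a$. This part is at most $Kc_0^2$.

Where $m\Gamma>1$, we use $m/\Gamma\le s^{-2}$, which gives the bound $Kc_0^2L^{-1}\int(r\kappa/s)^2$. On $[t^\circ,t_0]$ we have $s\ge(\nu+s)/2$. The rest of $[t_*,0]$ has bounded length, and $r\kappa/s\le K$ there. So this integral is at most $KL$.

In all cases $\mathrm{KL}\le Kc_0^2\le1/2$ for small $c_0$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two parameters are $2\delta$ apart, so every estimator has error at least $\delta$ with probability at least $1/4$ under one of the two laws. $\square$

6.2. *Proof of Theorem 3.2.* We use one standard inequality.

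LEMMA 6.1. *Let $(\xi_i,O_i)$ be independent, with $|\xi_i|\le M$ and $\sum E\xi_i^2\le v$. Let $\mathcal A$ be a suitably measurable VC class. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\sup_{A\in\mathcal A}\Big|\sum_i[\xi_i1(O_i\in A)-E\{\xi_i1(O_i\in A)\}]\Big|\le K(\sqrt{vx}+Mx),$$
*where $K$ depends only on the VC index.*

Indeed, symmetrization and the entropy bound for VC classes ([17], Sections 2.3, 2.6 and 2.14) bound the expected supremum by $K\sqrt v$. Talagrand's inequality for independent summands ([8], Theorem 1.1) then gives the deviation bound. We apply the lemma to the sets $\{(y,z):y-\theta'z\in I\}$, where $I$ is an interval. Their VC index depends only on $d$.

Write $\varepsilon_\theta=Y-\theta'Z$, and let $q_\theta$ be its subdensity on $\{\Delta=1\}$. Define

$$S_\theta(t)=\Pr(\varepsilon_\theta\ge t),\qquad S^1_\theta(t)=E\{Z1(\varepsilon_\theta\ge t)\},$$

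$$D_\theta(t)=S_\theta(t)E(Z\mid\varepsilon_\theta=t,\Delta=1)-S^1_\theta(t),$$

$$p_k(\theta)=\int_{I_k}q_\theta,\qquad\bar D_k(\theta)=p_k(\theta)^{-1}\int_{I_k}D_\theta q_\theta.$$

LEMMA 6.2. *Under any Bernoulli design, each of the following holds with probability at least $1-Ke^{-x}$.*

(a) *For all $\theta\in\Theta$, $|\Psi_n(\theta)-\int D_\theta q_\theta|\le K(\sqrt{x/n}+u_\infty)$.*

(b) *Fix $j$ and a compact set $\Theta'\subset\Theta$. Suppose that for $k\in\{j-2,j\}$,*
$$\bar p_k:=\Pr(\Delta=1,\ \varepsilon_\theta\in I_k\text{ for some }\theta\in\Theta')\le K'\inf_{\Theta'}p_k(\theta).$$
*Then for all $\theta\in\Theta'$ we have $N_k(\theta)\ge np_k(\theta)/2-Kx$. If both windows are nonempty, then also*
$$|U_j(\theta)-\{\bar D_{j-2}(\theta)-\bar D_j(\theta)\}|\le Kv_j(\theta).$$

*The constants depend only on $d$ and $K'$.*

PROOF. Put $Z^+=(1,Z')'$. We first show that for fixed $j\in\mathbb Z\cup\{\infty\}$, with probability at least $1-Ke^{-x}$,

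$$\Big|n^{-1}\sum_lW_{lj}Z_l^+1\{\varepsilon_l(\theta)\in I\}-E\{Z^+1(\varepsilon_\theta\in I)\}\Big|\le K(\sqrt{x/n}+u_j) \tag{6.7}$$

for all $\theta$ and all intervals $I\subset(-\infty,j]$.

With all weights replaced by one, Lemma 6.1 bounds the left side by $K\sqrt{x/n}$. Restoring the weights affects only subjects in $\mathcal C_j$. If $m_j<x$, the change is at most $Kn_j/n=Ku_j$. Otherwise, condition on the complete cohort data. Apply Lemma 6.1 to the coordinates of $(R_l/\pi_l-1)Z_l^+$ for $l\in\mathcal C_j$, with $M=n_j/m_j$ and $v=n_j^2/m_j$. The change is at most
$$K(n_j/n)(\sqrt{x/m_j}+x/m_j)\le Ku_j.$$
This proves (6.7).

Next, Lemma 6.1 gives, uniformly over $\theta\in\Theta'$ and intervals $I\subset I_k$,

$$\Big|\sum_i\big[\Delta_iZ_i^+1\{\varepsilon_i(\theta)\in I\}-E\{\Delta Z^+1(\varepsilon_\theta\in I)\}\big]\Big|\le K(\sqrt{n\bar p_kx}+x). \tag{6.8}$$

The coordinates of $S_\theta$ and $S_\theta^1$ are bounded by one and have variation at most one. By integration by parts, (6.8) remains true when any of these functions, evaluated at the residual, is inserted as a factor. The same bound holds over all of $\Theta$ and all intervals, with $\bar p_k$ replaced by one.

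For (a), use (6.7) to replace the inner average in $\Psi_n$ by $Z_iS_\theta(\varepsilon_i)-S^1_\theta(\varepsilon_i)$. The resulting statistic has expectation $\int D_\theta q_\theta$, and the last version of (6.8) bounds its deviation.

For (b), the first coordinate of (6.8) gives $N_k\ge np_k/2-Kx$. By (6.7), for cases in either window, $\tilde Z_{ij}$ is within $K(\sqrt{x/n}+u_j)$ of the bounded vector

$$Z_iS_\theta(\varepsilon_i)+EZ-S^1_\theta(\varepsilon_i).$$

The conditional mean of this vector for a case in $I_k$ is $EZ+\bar D_k$. By (6.8) and $np_k\le2N_k+Kx$, its average over the $N_k$ cases differs from that mean by at most $K(\sqrt{x/N_k}+x/N_k)$. The difference is also bounded by a constant, so it is at most $K\sqrt{x/N_k}$. On subtracting the two windows, $EZ$ cancels. $\square$

At $\theta_0$, independence of $e$ and $(Z,C)$ gives $E(Z\mid\varepsilon_0=t,\Delta=1)=E(Z\mid\varepsilon_0\ge t)$. Hence $D_{\theta_0}=0$. Apply Lemma 6.2 with $\Theta'=\{\theta_0\}$ and $K'=1$, and take a union bound over $\mathcal J$. This proves Theorem 3.2. $\square$

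6.3. *Proof of Theorem 3.3.* We first bound the population signal. Put $\delta=\theta-\theta_0$ and $X=\delta'Z$. Then $|X|\le2b$ and $\operatorname{Var}(X)\asymp|\delta|^2$.

LEMMA 6.3. *Assume Conditions* (A) *and* (B).

(a) *For all $\theta\in\Theta$, $\delta'\int D_\theta q_\theta\ge c|\delta|^2$.*

(b) *Let $j+2b\le t_0$ and $B=\max\{1,\ell(j-3-2b)\}$. If $|X|\le h\le2b$ and $Bh\le K'$, then*
$$\delta'\{\bar D_{j-2}(\theta)-\bar D_j(\theta)\}\ge\{c\kappa(j)-KB\Gamma(j)\}|\delta|^2,$$
*where $c$ and $K$ may also depend on $K'$.*

PROOF. Let $\bar G_t=\Pr(C\ge t+\theta'Z\mid Z)$ and $w_t=\bar F(t+X)\bar G_t$. Given $Z$, the probability of being at risk at residual time $t$ is $w_t$, and the failure subdensity is $\lambda(t+X)w_t$. With a star denoting an independent copy,

$$\delta'D_\theta(t)=\frac{E[(X-X^*)\{\lambda(t+X)-\lambda(t+X^*)\}w_tw_t^*]}{2E\{\lambda(t+X)w_t\}}. \tag{6.9}$$

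The denominator is $2q_\theta(t)$. The integrand in the numerator is nonnegative because $\lambda$ is increasing. For $t\in[-b-1,-b]$, we have $\bar G_t\ge1/2$, and $\lambda'$ and $\bar F$ are bounded below on the relevant compact set. The numerator is then at least $c\operatorname{Var}(X)$, which proves (a).

For (b), let $t\in(j-3,j]$ and $g=\Gamma(j+b)\le1/2$, so that $1-g\le\bar G_t\le1$. Let $A(t)$ be (6.9) with $\bar G_t$ replaced by one. Nonnegativity of the integrands gives

$$(1-g)^2A(t)\le\delta'D_\theta(t)\le(1-g)^{-1}A(t). \tag{6.10}$$

On $[t-h,t+h]$, we have $0<\ell\le B$ and $\lambda'/\lambda\le KB$. So $f$ and $\lambda$ vary there by bounded factors, and (6.9) gives $A(t)\le KB|\delta|^2$.

Let $E_t$ denote expectation after tilting the law of $Z$ by $f(t+X)$. Then

$$A(t)=E\{\bar F(t+X)\}\,E_tX-E\{X\bar F(t+X)\}.$$

On differentiating, the two terms that come from $\bar F'$ cancel, leaving

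$$A'(t)=E\{\bar F(t+X)\}\operatorname{Cov}_t\{X,\ell(t+X)\}\le-c\kappa(j)\operatorname{Var}_t(X)\le-c\kappa(j)|\delta|^2.$$

The last step holds because the tilting density is at least $e^{-2Bh}$.

If $t'\in I_{j-2}$ and $t\in I_j$, then $t-t'\ge1$. By (6.10),

$$\delta'\{D_\theta(t')-D_\theta(t)\}\ge\tfrac14\{A(t')-A(t)\}-KgA(t)\ge\{c\kappa(j)-KB\Gamma(j)\}|\delta|^2.$$

Averaging over the two windows proves (b). $\square$

We now prove the theorem. Write $(r,s)=(r_{\rm cc},s_{\rm cc})$ for design (i), and $(r,s)=(r_{\rm opt},s_{\rm opt})$ for designs (ii) and (iii). The extra factor for design (iii) arises in Step 4. We work on the intersection of a bounded number of events, each of probability at least $1-Ke^{-x}$.

*Step 1: localization.* All three designs have $\pi_i\ge m/(2n)$, so $u_\infty\le\min\{1,\sqrt{2x/m}\}$. By Lemmas 6.2(a) and 6.3(a), every $\theta$ with $Q(\theta)\le K_d$ belongs to

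$$\Theta'=\{\theta\in\Theta:|\theta-\theta_0|\le K\sqrt{x/(1+m)}\}.$$

On $\Theta'$ we have $|X|\le h:=\min\{2b,\ K\sqrt{x/(1+m)}\}$.

We will fix a constant $t_1\le t_0-4b-4$, and then a small constant $c_1<1$. If $r\sqrt{1+m}\ge c_1$, the theorem already follows, with $j=0$. So suppose that $r\sqrt{1+m}<c_1$.

*Step 2: choice of the windows.* Now $r$ equals the infimum in its definition. There is therefore $t\le t_1$ with

$$\nu(t)+s(t)\le Kr\kappa(t), \tag{6.11}$$

because a near-minimizer in $[t_1,0]$ can be replaced by $t_1$ at the cost of a constant. If $\omega=0$, take $t=t_1$, which is possible because $f\kappa^2$ is nondecreasing on $(-\infty,t_0]$.

Put $j=\lceil t+2b\rceil+3$. Then $[j-3-2b,\ j+2b]\subset[t,t_0]$. By (6.11), $\nu(t)\le Kc_1$, so $nf(t)\ge1$ for small $c_1$. This gives $|j|\le K\log n$.

If $\sqrt x\,r\ge c_1$, the conclusion holds because $\Theta$ is bounded. We may therefore assume that $\sqrt x\,r<c_1$, and then (6.11) gives

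$$nf(t)\ge x/(Kc_1^2). \tag{6.12}$$

Next, $Bh$ is bounded. This is immediate for a polynomial tail, and also when $\omega=0$. In the remaining case,

$$\ell(t)^2=\ell(t_0)^2+2\int_t^{t_0}\ell\kappa\le\ell(t_0)^2+2\kappa(t_0)\log\frac{f(t_0)}{f(t)}\le K\log n.$$

Also $h\le K(\log n)^{-1/2}$, since $m\ge(\log n)^2$ and $x\le\log n$. When $\omega>0$, the resulting bound on $Bh$ does not depend on $t_1$ or $c_1$.

We can also make $B\Gamma(j)/\kappa(j)$ as small as we wish. For a Gaussian tail it is at most $K(1+|t|)e^{at}$, so it suffices to take $t_1$ sufficiently negative. For a polynomial tail, $B\le K$ and
$$\Gamma(t)\le\sqrt{1+m}\,s(t)\le Kc_1\kappa(t),$$
so it suffices to take $c_1$ small. Lemma 6.3(b) now yields

$$|\bar D_{j-2}(\theta)-\bar D_j(\theta)|\ge c\kappa(t)|\theta-\theta_0|,\qquad\theta\in\Theta'. \tag{6.13}$$

*Step 3: fluctuations.* Let $k\in\{j-2,j\}$ and $\theta\in\Theta'$. Since $0<\ell\le B$ on $[k-1-h,\ k+h]$,

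$$2p_k(\theta)\ge\int_{k-1-h}^{k-h}f\ge\max\Big\{f(t),\ \frac{f(k-h)}{2B}\Big\},$$

$$\bar p_k\le\int_{k-1-h}^{k-h}f+2he^{2Bh}f(k-h).$$

Thus $\bar p_k\le Kp_k(\theta)$, and Lemma 6.2(b) applies. By (6.12), for small $c_1$, we have $N_k(\theta)\ge cnf(t)>0$ throughout $\Theta'$. Combining that lemma with (6.13), every $\theta$ with $Q(\theta)\le K_d$ satisfies

$$\kappa(t)|\theta-\theta_0|\le Kv_j(\theta)\le K\{\sqrt x\,\nu(t)+u_j\}. \tag{6.14}$$

*Step 4: the sampling term.* Condition (B) and Bernstein's inequality give $n_j/n\le K\{\Gamma(t)+x/n\}$. Note also that $x/n\le\sqrt{x/n}\le K\sqrt x\,\nu(t)$.

For design (i), $u_j$ is the value at $y=n_j/n$ of the increasing concave function $\min\{y,\sqrt{xy/m}\}$. Hence

$$u_j\le K\sqrt x\,s_{\rm cc}(t)+Kx/n.$$

For design (ii), $m_j\ge\min(n_j,m/2)$, so

$$u_j\le\frac{n_j}n\min\{1,\sqrt{2x/m}\}+\sqrt{x/n}\le K\sqrt x\,\{s_{\rm opt}(t)+\nu(t)\}.$$

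For design (iii), the members of $\mathcal C_j$ have ranks at most $n_j$ among the controls. So $m_j\ge\min[n_j,\ m/\{2(1+\log n)\}]$, and the last bound holds with an extra factor $\sqrt{\log n}$.

Substituting these bounds in (6.14) and using (6.11) completes the proof. $\square$

6.4. *Proof of Corollary 3.4.* For (i), $\inf_{t\le0}\nu/\kappa\asymp n^{-1/2}$ and the domain of integration in $L$ is empty.

For the other parts, use $s_{\rm opt}\asymp e^{at}/\sqrt{\bar m}$ and $s_{\rm cc}\asymp\min(e^{at},\ e^{at/2}/\sqrt{\bar m})$. It suffices to minimize $\{\nu(t)+e^{ut}/\sqrt M\}/\kappa(t)$ for $(u,M)=(a,\bar m)$, $(a,1)$ and $(a/2,\bar m)$.

In (ii), if $u\le\beta$, the infimum has order $M^{-1/2}$. If $u>\beta$, the two terms balance at $e^t\asymp(M/n)^{1/(2u+\alpha)}$. This gives the order $M^{-1/2}(M/n)^{(u-\beta)/(2u+\alpha)}$.

In (iii), the terms balance at $t=-\sqrt{2\log\{(1+n)/M\}}+O(1)$, which gives the stated orders.

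Where $m\Gamma>1$, the integrand in $L$ is at most one and is comparable to $r_{\rm cc}^2\kappa^2\min(nf,\ me^{-at})$. In (ii) with $a\ne2\beta$, this is comparable to a minimum of two exponentials with nonzero rates. In (iii), it is unimodal and decays at least exponentially away from its mode, outside an interval of bounded length. In both cases the integral is bounded. $\square$

6.5. *Proof of Theorem 4.1.* For $t'\le t$, the definition of $\eta(t)$ gives

$$E[1(\varepsilon_0\ge t)\{Z-\eta(t')\}\{Z-\eta(t)\}]=\sigma(t).$$

With $M=\int\sigma\,d\Lambda$, predictable weights therefore have

$$V_2(\rho)=\iint\rho(t)\rho(t')\sigma(t\vee t')\,d\Lambda(t)\,d\Lambda(t')=M^2\iint\rho(t)\rho(t')k(t,t')\,d\mu(t)\,d\mu(t'), \tag{6.15}$$

where $k(t,t')=1/\sigma(t\wedge t')$. These integrals are finite because $Z$ is bounded and $E\Lambda(\varepsilon_0)^2\le2$.

A mean minimizes squared error. Hence, for $t'<t$,

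$$\sigma(t')-\sigma(t)\ge E[\Delta1(t'\le\varepsilon_0<t)\{Z-\eta(t')\}^2]\ge\int_{t'}^t\sigma\,d\Lambda.$$

So $k$ is nondecreasing in each argument. Moreover, $\bar k(t)=\int k(t,t')\,d\mu(t')$ is strictly larger at the later point for $\mu\times\mu$-almost every pair of points.

Put $\bar\rho=\int\rho\,d\mu$. Apply Chebyshev's covariance inequality in each variable in turn, as in the proof of Harris's inequality [6]. This gives

$$V_2(\rho)\le M^2\bar\rho\int\rho\bar k\,d\mu<M^2\bar\rho^2\int\bar k\,d\mu=\bar\rho^2V_2(1). \tag{6.16}$$

On the other hand, Jensen's inequality gives $V_1(\rho)\ge\bar\rho^2V_1(1)$. Thus $V_2(\rho)/V_1(\rho)<V_2(1)/V_1(1)$, and (i) follows from (4.1).

Under the assumption in (ii), $\phi$ is nonnegative and nonincreasing. Chebyshev's inequality gives $\int\rho\phi\,d\mu\ge\bar\rho\int\phi\,d\mu>0$. With (6.16),

$$\mathcal E(0+)=\left(\frac{\int\rho\phi\,d\mu}{\int\phi\,d\mu}\right)^2\frac{V_2(1)}{V_2(\rho)}>1.$$

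In (iii), $\eta$ is constant and $\sigma(t)=\operatorname{Var}(Z)\Pr(Y\ge t)$. The last expression in (6.15) then holds for nonpredictable weights with

$$k(t,t')=\frac{\Pr(\Delta=0\mid Y\ge t\vee t')}{\sigma(t\wedge t')}.$$

This kernel has the same monotonicity properties, so the same proof applies.

For (iv), applying (6.15) to the weight $\rho1_{(-\infty,t]}$ gives

$$E\{1(\varepsilon_0\ge t)H(t,Z)^2\}\le EH(\varepsilon_0\wedge t,Z)^2\le EH(\varepsilon_0,Z)^2.$$

Integrating against $d\Lambda$ over $(-\infty,\tau]$ yields $E\{\Delta H(\varepsilon_0,Z)^2\}\le\Lambda(\tau)EH(\varepsilon_0,Z)^2$. The nonpredictable $V_2$ therefore lies between $1-\Lambda(\tau)$ and $1$ times the predictable one. Use the lower bound for the logrank weight and the upper bound for $\rho$. $\square$
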